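\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\B}{\mathbb B}
\newcommand{\bO}{\mathbf{\Omega}}
\newcommand{\eps}{\varepsilon}
\newcommand{\N}{\mathcal N}
\newcommand{\C}{\mathcal C}
\newcommand{\Semi}{\mathcal C^{\rm semi}_n}
\newcommand{\Sub}{\mathcal C^{\rm sub}_n}
\newcommand{\Unif}{\mathcal C^{\rm unif}_n}
\renewcommand{\labelenumi}{\rm(\roman{enumi})}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{About the Projection Complexity of\\ $[q]$-regular Collections of Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

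\begin{document}
\maketitle

\begin{abstract}
We study the worst-case number of projections that an arbitrary, possibly randomized, algorithm needs to find a point within a small distance $\eps$ of each of several closed sets in $\R^n$.
The collection is \emph{$[q]$-semiregular}, \emph{$[q]$-subregular}, or \emph{uniformly $[q]$-regular} ($0<q<1$), with fixed constants, at a common point sufficiently close to the starting point.
A bound independent of $n$ exists only under uniform $[q]$-regularity with $q>2/3$.
The best such bound has order $\eps^{-2(1-q)/(2q-1)}$, and in high dimension no algorithm improves on averaged projections by more than a constant factor.
In all other cases the complexity is exponential in $n$, and we determine the base of the exponential up to a constant factor.
It is $\eps^{-1}$ under semiregularity and $\eps^{-(1-q)}$ under subregularity.
Under uniform regularity it is $\eps^{-(1-q)}$ for $q\le1/2$, $\eps^{-(2-3q)/(2-2q)}$ for $1/2<q<2/3$, and $\sqrt{\log(1/\eps)}$ for $q=2/3$.
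The lower bounds hold already for two sets, one of which is a hyperplane.
\end{abstract}

\section{Introduction}

The convergence theory of projection methods rests on assumptions about the way in which the sets meet.
For convex sets, \emph{linear regularity} yields linear convergence \cite{BauBor93,BauBor96}.
For arbitrary closed sets in a Euclidean space, the same role is played locally by \emph{uniform regularity} \cite{Kru05,Kru06}, now usually called \emph{transversality}.
This was proved by Lewis, Luke and Malick \cite{LewLukMal09} for averaged projections and by Drusvyatskiy, Ioffe and Lewis \cite{DruIofLew15} for alternating projections.

Tangential intersections fall outside this theory.
With convergence analysis as one of their motivations, Kruger and Thao \cite{KruTha14} introduced three H\"older type properties of collections of sets: \emph{$[q]$-semiregularity}, \emph{$[q]$-subregularity}, and \emph{uniform $[q]$-regularity}.
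Further characterizations can be found in \cite{CuoKru21}, and the corresponding properties of semialgebraic mappings are studied in \cite{LeePha22}.
For convex sets, H\"older subregularity gives sublinear convergence rates \cite{BorLiYao14,BorLiTam17}.
The sublinear rates obtained for nonconvex sets in \cite{AttBolRedSou10,NolRon16} rely on assumptions of a different kind: a Kurdyka--{\L}ojasiewicz inequality, or an angle condition combined with regularity of one of the sets.

All these rates are upper estimates for particular methods.
In this paper, we ask what the three properties allow \emph{any} method to achieve, when the sets are only known to be closed and are accessed through projections.
We fix the order $q<1$ and the regularity constants, start sufficiently close to a point of regularity, and count the projections needed in the worst case to come within $\eps$ of all the sets.

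The answer separates the three properties and exhibits two critical orders.
Under semiregularity or subregularity, exhaustive search is essentially optimal for every $q$.
Uniform regularity of order $q\le1/2$ gives the same exponential base as subregularity.
Between $1/2$ and $2/3$ it gives a strictly smaller base, which is attained by combining averaged projections with a local search, but the dependence on the dimension is still exponential.
This remains so at $q=2/3$, where the base has order $\sqrt{\log(1/\eps)}$.
For $q>2/3$ the dimension disappears from the estimates, and averaged projections cannot be accelerated in high dimension.
The upper estimate in this last case is a H\"older counterpart of the theorem in \cite{LewLukMal09} and is the easy part.
The main content of the paper lies in the lower estimates and in the method that matches them for $1/2<q\le2/3$.

The oracle model and the idea of hiding a solution at a random place go back to Nemirovski and Yudin \cite{NemYud83}.
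For $q>2/3$ we also use a long hidden path, as in \cite{Ald83,Vav93}, whose orthogonal steps can only be discovered one at a time, as in \cite{WooSre16,CarDucHinSid20}.
Lower bounds for projection oracles have recently been considered for pairs of subspaces \cite{Exchange} and for minimizing a known nonconvex function over a convex set \cite{Barrier}.
The difficulty specific to our setting is that uniform regularity is a requirement at every point near the intersection and at every small scale.
Whatever is added to a set in order to hide the intersection must therefore itself offer a way towards it.
We meet this requirement with a multiscale tree that is dense enough to make the collection regular and thin enough to escape the projections.

Section~\ref{S2} contains the definitions, the main results -- Theorems~\ref{T1} and~\ref{T2} -- and an example that gives the lower estimates for semiregularity and subregularity.
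The upper estimates are proved in Section~\ref{S3}.
In Section~\ref{S4}, we construct hard uniformly $[q]$-regular collections.

Throughout, $\R^n$ carries the Euclidean norm, $\B$ is its closed unit ball, and $B_\rho(x):=x+\rho\B$.
For a nonempty closed set $\Omega$, we write $d(x,\Omega)$ for the distance from $x$ to $\Omega$ and $P_\Omega(x)$ for the lexicographically smallest nearest point.
The upper estimates hold for any choice of nearest points.
An \emph{$h$-net} of a set is a subset that comes within $h$ of each of its points.
We use the standard facts that a ball of radius $\rho$ in $\R^n$ has an $h$-net with at most $(1+2\rho/h)^n$ points, and that the volume of $\B$ is at most $(2\pi e/n)^{n/2}$.

\section{$[q]$-regularity and projection complexity}\label{S2}

In this section, we describe the model and formulate the results.
From now on, $\bO=\{\Omega_1,\ldots,\Omega_m\}$ ($m\ge2$) is a collection of closed sets in $\R^n$, $q\in(0,1)$, and $p:=1/q$.

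\subsection{Definitions}

We recall \cite[Definition~1]{KruTha14}, keeping track of the constants.

\begin{definition}\label{D1}
Let $\bar x\in\bigcap_{i=1}^m\Omega_i$ and $\alpha,\delta>0$.
At $\bar x$ and with the constants $\alpha,\delta$, the collection $\bO$ is
\begin{enumerate}
\item
\emph{$[q]$-semiregular} if $\bigcap_{i=1}^m(\Omega_i-x_i)\cap B_\rho(\bar x)\ne\emptyset$ whenever $\rho\in(0,\delta)$ and $\max_i\norm{x_i}\le(\alpha\rho)^p$;
\item
\emph{$[q]$-subregular} if $\bigcap_{i=1}^m(\Omega_i+(\alpha\rho)^p\B)\cap B_\delta(\bar x)\subseteq\left(\bigcap_{i=1}^m\Omega_i\right)+\rho\B$ whenever $\rho\in(0,\delta)$;
\item
\emph{uniformly $[q]$-regular} if
\begin{equation}\label{UR}
\bigcap_{i=1}^m(\Omega_i-\omega_i-x_i)\cap\rho\B\ne\emptyset
\end{equation}
whenever $\rho\in(0,\delta)$, $\omega_i\in\Omega_i\cap B_\delta(\bar x)$, and $\max_i\norm{x_i}\le(\alpha\rho)^p$.
\end{enumerate}
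\end{definition}

We fix $q$, $m$, $\alpha$, $\delta$, and a radius $R>0$, and assume that
\begin{equation}\label{norm}
(\alpha\delta)^p\le\delta/4.
\end{equation}
Since $p>1$, this can always be arranged by reducing $\delta$.
Let $\Semi$, $\Sub$, and $\Unif$ be the classes of all collections in $\R^n$ that have property (i), (ii), and (iii), respectively, with the constants $\alpha,\delta$ at some point $\bar x\in R\B$.
The point $\bar x$ is not known to the algorithm.

\begin{definition}\label{D2}
A point $x$ is an \emph{$\eps$-solution} if $\max_i d(x,\Omega_i)\le\eps$.
A \emph{projection algorithm} generates \emph{queries} $x^1,x^2,\ldots\in\R^n$ and receives the answers $(P_{\Omega_1}(x^k),\ldots,P_{\Omega_m}(x^k))$.
Each query is an arbitrary Borel function of a random seed and of the previous answers.
The \emph{complexity} $\N(\C,\eps)$ of a class $\C$ is the least $N$ for which some algorithm has the following property: for every $\bO\in\C$, with probability at least $1/2$, one of the first $N$ queries is an $\eps$-solution.
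\end{definition}

\begin{remark}
The algorithm may know $n,m,q,\alpha,\delta,R,\eps$, may query anywhere, and has unlimited memory and computing power.
The model includes alternating, cyclic and averaged projections, the Douglas--Rachford method, and their relaxed, inertial and randomized versions.
\end{remark}

\subsection{Complexity estimates}

In both theorems, \eqref{norm} is assumed and $R$ is sufficiently small in terms of $q,m,\alpha,\delta$.
The positive constants $c$, $C$, $\eps_0$ depend only on $q,m,\alpha,\delta,R$.
In particular, they do not depend on $n$.

\begin{theorem}\label{T1}
Consider any of the following cases:
\begin{enumerate}
\item
$\C_n=\Semi$ and $\beta(\eps)=\eps^{-1}$;
\item
$\C_n=\Sub$ and $\beta(\eps)=\eps^{-(1-q)}$;
\item
$\C_n=\Unif$, $q\le2/3$, and
$$
\beta(\eps)=
\begin{cases}
\eps^{-(1-q)} &\mbox{if } 0<q\le1/2,\\
\eps^{-\frac{2-3q}{2-2q}} &\mbox{if } 1/2<q<2/3,\\
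\sqrt{\log(1/\eps)} &\mbox{if } q=2/3.
\end{cases}
$$
\end{enumerate}
Then, for all $n\ge4$ and $\eps\in(0,\eps_0)$,
\begin{equation}\label{main}
\frac{(c\beta(\eps))^{n-3}}{\log(1/\eps)}\le\N(\C_n,\eps)\le\frac{(C\beta(\eps))^n}{\eps^2}.
\end{equation}
The upper estimate is achieved by a deterministic algorithm.
\end{theorem}

\begin{theorem}\label{T2}
Let $2/3<q<1$, $\kappa:=2(1-q)/(2q-1)$, and $\eps\in(0,\eps_0)$.
\begin{enumerate}
\item
$\N(\Unif,\eps)\le C\eps^{-\kappa}$ for all $n$.
This is achieved by averaged projections: $x^1=0$ and $x^{k+1}=\frac1m\sum_{i=1}^mP_{\Omega_i}(x^k)$.
\item
$\N(\Unif,\eps)\ge c\eps^{-\kappa}$ for all $n\ge\eps^{-6}$.
\end{enumerate}
\end{theorem}

In Theorem~\ref{T1}, $\beta(\eps)\to\infty$ as $\eps\downarrow0$.
This gives the next statement.

\begin{corollary}
Under the same assumptions, let $\C_n$ be one of the three classes and let $\eps$ be sufficiently small.
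Then $\sup_n\N(\C_n,\eps)<\infty$ if and only if $\C_n=\Unif$ and $q>2/3$.
In all other cases, the lower and upper limits of $\N(\C_n,\eps)^{1/n}$ as $n\to\infty$ lie between $c\beta(\eps)>1$ and $C\beta(\eps)$.
\end{corollary}

\begin{remark}
For a fixed $n$, \eqref{main} determines the exponent of $1/\eps$ only up to an additive error of at most $5$.
As usual in worst-case estimates, the hard collections depend on $\eps$.
\end{remark}

In the proofs, we rescale the space so that $\delta=1$.
By \eqref{norm}, the rescaled $\alpha$ satisfies
\begin{equation}\label{norm1}
(\alpha\rho)^p\le\rho^p/4\le\rho/4,\quad\forall\rho\in(0,1).
\end{equation}
We assume that $R\le1/4$ and that $\eps$ is sufficiently small.
The values of $c$ and $C$ may change from line to line.

\subsection{An example}\label{ss2.3}

In all lower estimates, one coordinate of $\R^n$ is singled out and denoted by $t$, and $H:=\{t=0\}$.
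We write $\{\Omega,H\}$ for the collection $\{\Omega,H,\R^n,\ldots,\R^n\}$.
The copies of $\R^n$ affect neither the regularity properties nor the information available to an algorithm.
The next lemma is a version of a standard argument, cf.\ \cite{NemYud83}.

\begin{lemma}\label{L1}
Let $\Sigma\subset\{|t|\ge3\eps\}$ be a nonempty closed set, and let $E$ be a random closed set such that $\{\Sigma\cup E,H\}$ always belongs to $\C$.
If
$$
\mathbb P\bigl(d(x,E)\le d(x,\Sigma)\bigr)\le\chi,\quad\forall x\in\R^n,
$$
then $\N(\C,\eps)\ge1/(2\chi)$.
\end{lemma}

\textbf{Proof.}
Run an algorithm, with a seed independent of $E$, on the pair $\{\Sigma,H\}$.
Its first $N$ queries are independent of $E$.
With probability at least $1-N\chi$, all of them satisfy $d(x,E)>d(x,\Sigma)$.
In this event, they have the same nearest points in $\Sigma\cup E$ as in $\Sigma$, so by induction they are also the first $N$ queries of the run on $\{\Sigma\cup E,H\}$.
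None of them is an $\eps$-solution, because $d(x,\Sigma)+d(x,H)\ge3\eps$.
Hence, success with probability at least $1/2$ on every member of $\C$ requires $N\chi\ge1/2$.
\qed
\medskip

The random sets will be built on a \emph{random tiling} of $\R^d$.
Given $\ell>0$, take the standard tiling by cubes with half-diagonal $\ell$ and shift it by a vector $\xi$ uniformly distributed in one cube.
These are the cubes of level $0$, and $Z$ denotes the set of their centres.
Dyadic subdivision produces the cubes of levels $j=1,2,\ldots$, with half-diagonal $\ell_j:=2^{-j}\ell$ and volume $(2\ell_j/\sqrt d)^d$.
Suppose that $k$ points are marked in each cube of level $j$, periodically, and are shifted together with the tiling.
Comparing volumes, we obtain, for any fixed $w\in\R^d$ and $\eta>0$,
\begin{equation}\label{vol}
\mathbb P(w\mbox{ is within }\eta\ell_j\mbox{ of a marked point})\le k\left(\frac{\sqrt{2\pi e}}{2}\,\eta\right)^d\le k(3\eta)^d.
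\end{equation}

\begin{example}\label{E1}
In $\R^n=\R\times\R^{n-1}$, with $t$ the first coordinate and $\ell\le R$, consider
$$
\Sigma:=3\eps(2\Z+1)\times\R^{n-1},\quad E:=\R\times Z,\quad\Omega:=\Sigma\cup E.
$$
Then $\{\Omega,H\}\in\Semi$.
If $\ell=\eps^q/2$, then also $\{\Omega,H\}\in\Sub$.
The lower estimates in cases (i) and (ii) of Theorem~\ref{T1} follow.
\end{example}

\textbf{Proof.}
The intersection $\Omega\cap H=\{0\}\times Z$ contains a point $\bar x\in\ell\B$, and $\Omega$ contains the line through $\bar x$ orthogonal to $H$.
After translations by $-x_1$ and $-x_2$, this line and $H$ meet within $\norm{x_1}+\norm{x_2}$ of $\bar x$.
By \eqref{norm1}, this gives semiregularity.

Let $\ell=\eps^q/2$, and let $x$ be within $\rho^p/4$ of both $\Omega$ and $H$, where $\rho\in(0,1)$.
If $\rho^p<\eps$, then $x$ is not within $\rho^p/4$ of $\Sigma$.
It is therefore that close to $E$, and $d(x,\Omega\cap H)\le\rho^p/2\le\rho$.
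If $\rho^p\ge\eps$, then $d(x,\Omega\cap H)\le\ell+\rho^p/4\le\rho$.
This gives subregularity.

Since $d(x,\Sigma)\le3\eps$ for all $x$, estimate \eqref{vol} allows us to apply Lemma~\ref{L1} with $\chi=(9\eps/\ell)^{n-1}$.
Taking $\ell=R$ in case (i) and $\ell=\eps^q/2$ in case (ii), we obtain $\N(\C_n,\eps)\ge\frac12(c\beta(\eps))^{n-1}$.
For small $\eps$, this is stronger than the lower estimate in \eqref{main}.
\qed

\section{Upper estimates}\label{S3}

This section describes a family of algorithms that interpolates between averaged projections and exhaustive search.
Put
$$
\psi(x):=\Bigl(\frac1m\sum_{i=1}^md^2(x,\Omega_i)\Bigr)^{1/2},\qquad
x^+:=\frac1m\sum_{i=1}^mP_{\Omega_i}(x),\qquad
L:=\frac{m^{q/2}}{\alpha}.
$$
One query at $x$ gives both $\psi(x)$ and $x^+$.
We assume that $\sqrt m\,R\le1/4$ and $LR^q<1$.

The next lemma shows that uniform regularity provides a whole ball of better points near $x^+$.

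\begin{lemma}\label{L2}
Let $\bO\in\Unif$, $\norm x\le1/2$, $r\in(0,R]$, $\psi(x)\le r$, and $\tau\in(0,1]$.
Then there is a point $z$ with $\norm{z-x^+}\le L(\tau r)^q$ such that
\begin{equation}\label{basin}
\psi^2(y)\le\norm{y-z}^2+(1-\tau)\left(\psi^2(x)-\norm{x-x^+}^2\right),\quad\forall y\in\R^n.
\end{equation}
\end{lemma}

\textbf{Proof.}
The points $\omega_i:=P_{\Omega_i}(x)$ satisfy $\norm{\omega_i-\bar x}\le\sqrt m\,r+1/2+R\le1$ and
\begin{equation}\label{var}
\frac1m\sum_{i=1}^m\norm{\omega_i-x^+}^2=\psi^2(x)-\norm{x-x^+}^2\le r^2.
\end{equation}
Set $x_i:=\tau(x^+-\omega_i)$ and $\rho:=L(\tau r)^q<1$.
Then $\norm{x_i}\le\sqrt m\,\tau r=(\alpha\rho)^p$.
By \eqref{UR}, there is a $v\in\rho\B$ with $\omega_i+x_i+v\in\Omega_i$ for all $i$.
With $z:=x^++v$, this reads $z+(1-\tau)(\omega_i-x^+)\in\Omega_i$.
The vectors $\omega_i-x^+$ sum to zero, and consequently
$$
\psi^2(y)\le\norm{y-z}^2+\frac{(1-\tau)^2}{m}\sum_{i=1}^m\norm{\omega_i-x^+}^2.
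$$
It remains to use \eqref{var}.
\qed
\medskip

The algorithm starts at $x=0$, where $\psi(0)\le R$.
It has one stage for each $j=0,1,\ldots$ with $r_j:=2^{-j}R>\eps$, and all sums over $j$ below run over these stages.
Given parameters $\tau_j\in(0,1/2]$, put
$$
\rho_j:=L(\tau_jr_j)^q,\qquad h_j:=\frac{r_j\sqrt{\tau_j}}4,\qquad
\lambda_j:=\frac{\rho_j}{h_j}=4Lr_j^{q-1}\tau_j^{q-1/2}.
$$

\emph{Stage $j$.}
While $\psi(x)>r_j/2$, query all points of a smallest $h_j$-net of $B_{\rho_j}(x^+)$ and replace $x$ by one of them with the least value of $\psi$.
If $\lambda_j\le1$, the net is taken to be $\{x^+\}$.

\begin{proposition}\label{P1}
Let $\bO\in\Unif$ and suppose that
\begin{equation}\label{travel}
\sum_j\left(4r_j\tau_j^{-1/2}+6Lr_j^q\tau_j^{q-1}\right)\le\frac12.
\end{equation}
Then the algorithm finds a point with $\psi(x)\le\eps$.
Stage $j$ has at most $6/\tau_j$ steps.
Each of them uses at most $(1+2\lambda_j)^n$ queries, and only one if $\lambda_j\le1$.
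\end{proposition}

\textbf{Proof.}
Consider a step from $x$ to $y$ in stage $j$, with $\norm x\le1/2$ and $r_j/2<\psi(x)\le r_j$.
Some point of the net is within $h_j$ of the point $z$ from Lemma~\ref{L2}.
Hence, by \eqref{basin},
$$
\psi^2(y)\le\frac{\tau_jr_j^2}{16}+(1-\tau_j)\left(\psi^2(x)-\norm{x-x^+}^2\right)
\le\psi^2(x)-\frac{3\tau_jr_j^2}{16}-\frac12\norm{x-x^+}^2.
$$
At the beginning of the stage, $\psi^2\le r_j^2$.
Thus, any initial sequence of such steps has at most $6/\tau_j$ members, and along it $\sum\norm{x-x^+}^2\le2r_j^2$.
Since $\norm{y-x}\le\norm{x-x^+}+\rho_j$, the Cauchy--Schwarz inequality bounds its total length by
$$
\sqrt{12}\,r_j\tau_j^{-1/2}+6\rho_j/\tau_j\le4r_j\tau_j^{-1/2}+6Lr_j^q\tau_j^{q-1}.
$$
By \eqref{travel} and induction on the number of steps, all iterates stay in $\frac12\B$.
The above estimates therefore apply to every step.
After the last stage, $\psi(x)\le\eps$.
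\qed
\medskip

Thus, $\tau_j$ has to be large enough to keep the iterates in the region where regularity is available.
When $q>1/2$, increasing $\tau_j$ makes the search more expensive.
The exponents in Theorem~\ref{T1} come from this balance.
\medskip

\textbf{Proof of the upper estimates in Theorems~\ref{T1} and \ref{T2}.}
For $\Semi$, it is sufficient to query an $\eps$-net of $R\B$.

For $\Sub$, take $R$ so small that $\sum_{j\ge0}r_j^q/\alpha\le1/2$.
If $\norm x\le1/2$ and $x$ is an $r_j$-solution, then the ball with centre $x$ and radius $r_j^q/\alpha$ contains a common point of the sets.
Any $(r_j/2)$-net of this ball therefore contains an $r_{j+1}$-solution.
Starting from $x=0$, we stay in $\frac12\B$ and reach an $\eps$-solution after at most $C\log(1/\eps)$ searches.
Each of them uses at most $(C\eps^{q-1})^n$ queries.

For $\Unif$, we apply Proposition~\ref{P1}.
It is sufficient to achieve $\psi\le\eps$, since replacing $\eps$ by $\eps/\sqrt m$ affects only the constants.

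\emph{Case 1: $q\le1/2$.}
Take $\tau_j=1/2$.
The sum in \eqref{travel} is at most $CR^q$, which is at most $1/2$ for small $R$.
There are at most $C\log(1/\eps)$ steps, and $\lambda_j\le C\eps^{q-1}$.

\emph{Case 2: $1/2<q\le2/3$.}
Put $\gamma:=(2-3q)/(2-2q)$ and, for a constant $b>0$,
$$
b_j:=r_j^{q/2}+
\begin{cases}
b(\eps/r_j)^\gamma &\mbox{if } q<2/3,\\
b/\log(1/\eps) &\mbox{if } q=2/3,
\end{cases}
\qquad
\tau_j:=\left(\frac{r_j^q}{b_j}\right)^{\frac1{1-q}}.
$$
Then $\sum_jb_j\le C(R^{q/2}+b)$, with $C$ depending only on $q$.
Choose $R$ and $b$ so small that $(4+6L)\sum_jb_j\le1/2$ and $R^{q/(2-2q)}\le1/2$.
Then $b_j\le1$, $\tau_j\le1/2$, and
$$
r_j^q\tau_j^{q-1}=b_j,\qquad r_j\tau_j^{-1/2}=r_j^\gamma\, b_j^{\frac1{2-2q}}\le b_j,
$$
so \eqref{travel} holds.
Further,
$$
\lambda_j=4Lr_j^{-\gamma}b_j^{-\frac{2q-1}{2-2q}}\le4Lr_j^{-\gamma}b_j^{-1/2}.
$$
This is at most $C(r_j\eps)^{-\gamma/2}\le C\eps^{-\gamma}$ if $q<2/3$, and at most $C\sqrt{\log(1/\eps)}$ if $q=2/3$.
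Finally, $q/(1-q)\le2$, and so $\sum_j\tau_j^{-1}\le\sum_jr_j^{-2}\le C\eps^{-2}$.

\emph{Case 3: $q>2/3$.}
Here $\kappa<2$.
Take $\tau_j=br_j^\kappa$, where $b\in(0,1/2]$ and $4Lb^{q-1/2}\le1$.
Since $\kappa(q-1/2)=1-q$, we have $\lambda_j\le1$, and the algorithm reduces to averaged projections.
The sum in \eqref{travel} equals
$$
\sum_j\left(4+\tfrac32\lambda_j\right)r_j\tau_j^{-1/2}\le6b^{-1/2}\sum_jr_j^{1-\kappa/2},
$$
which is at most $1/2$ for small $R$.
The number of queries is at most $1+6\sum_j\tau_j^{-1}\le C\eps^{-\kappa}$.
\qed

\begin{remark}
The order $1/2$ is where the search in this algorithm can be dropped, while the order $2/3$ reflects the local nature of Definition~\ref{D1}.
Indeed, if \eqref{UR} is assumed for all $\omega_i\in\Omega_i$, then \eqref{travel} is not needed, and the choice made in Case~3 works for every $q>1/2$.
\end{remark}

\section{Lower estimates under uniform $[q]$-regularity}\label{S4}

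The remaining estimates are obtained in three propositions.
The first one takes a set that meets the requirement of uniform regularity only at very small scales, and supplies all larger scales by an addition that is almost never seen by a projection.
The other two apply it to suitable sets.

We write points of $\R^n=\R^l\times\R\times\R^d$ as $(u,t,w)$ and put $M:=2^p$.

\begin{proposition}\label{P2}
Let $A\subset\R^l\times\R$ be nonempty and closed, $\ell\in(0,R]$, $\eta,\sigma_*\in(0,1)$, and let $\sigma_0:\R^l\to[\sigma_*,\infty)$ be continuous.
Suppose that the following conditions hold.
\begin{itemize}
\item[\rm(a)]
If $(u,t)\in A$, $\norm u\le1$, $0<s\le2\sigma_0(u)$, and $|b|\le Ms^p$, then $(u',t+b)\in A$ for some $u'\in B_s(u)$.
\item[\rm(b)]
For every $(u,t)\in\R^l\times\R$, the distance $D:=d((u,t),A)$ satisfies $D\le\eta\ell$ and
$$
2M^2D\sigma^{p-2}\le\eta^2\quad\mbox{whenever } u'\in B_D(u)\mbox{ and }\sigma_0(u')\le\sigma\le\ell.
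$$
\end{itemize}
Put $\Sigma:=A\times\R^d$.
Then there is a closed set $E$, depending on the random shift $\xi$, such that $\{\Sigma\cup E,H\}\in\Unif$ for every $\xi$ and
\begin{equation}\label{hide}
\mathbb P\bigl(d(x,E)\le d(x,\Sigma)\bigr)\le18\left(2+\log_2\frac1{\sigma_*}\right)(9\eta)^{d-1},\quad\forall x\in\R^n.
\end{equation}
\end{proposition}

\textbf{Proof.}
\emph{Construction.}
Take the random tiling of $\R^d$ from Subsection~\ref{ss2.3}.
If $z$ is the centre of a cube of level $j\ge1$ and $z'$ is the centre of its parent, then $\norm{z-z'}=\ell_j$.
Call $[z,z']$ an \emph{edge of level $j$}.
Let $T$ consist of the pairs
$$
(w,\sigma)=\bigl((1-\lambda)z+\lambda z',\,(1+\lambda)\ell_j\bigr),\quad\lambda\in[0,1],
$$
taken over all edges.
The label $\sigma$ equals $\ell_j$ at $z$ and $\ell_{j-1}$ at $z'$.
Hence, as $w$ moves along consecutive edges towards $Z$ with unit speed, $\sigma$ increases with unit speed.
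Define
$$
E:=(\R^{l+1}\times Z)\cup\left\{(u,t+a,w)\mid(u,t)\in A,\ (w,\sigma)\in T,\ \sigma\ge\sigma_0(u),\ |a|\le M^2\sigma^p\right\}.
$$
Only the levels $j\le1+\log_2(1/\sigma_*)$ occur here, so $E$ is closed.
Put $\Omega:=\Sigma\cup E$ and $\bar x:=(0,0,\bar z)$, where $\bar z\in Z\cap\ell\B$.
Then $\bar x\in\Omega\cap H\cap R\B$.

\emph{Regularity.}
We first check the following property:
\begin{equation}\label{cover}
\begin{gathered}
\mbox{if }(u,t,w)\in\Omega,\ \norm u\le1,\ s>0,\mbox{ and }|b|\le Ms^p,\mbox{ then}\\
(u',t+b,w')\in\Omega\mbox{ for some }(u',w')\in B_s(u,w).
\end{gathered}
\end{equation}
This is obvious if $d(w,Z)\le s$.
Suppose that $d(w,Z)>s$; in particular, $s<\ell$.

Let the point belong to $\Sigma$.
If $s\le2\sigma_0(u)$, use (a).
Otherwise, choose $j\ge1$ with $\ell_j\le s<2\ell_j$, and let $w'$ be the centre of a cube of level $j$ containing $w$.
Then $\norm{w'-w}\le s$, $(w',\ell_j)\in T$, $\ell_j>\sigma_0(u)$, and $|b|\le M(2\ell_j)^p=M^2\ell_j^p$.
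Hence, $(u,t+b,w')\in E$.

Let the point belong to $E$.
Then $t=t_0+a$, where $(u,t_0)\in A$, $(w,\sigma)\in T$, $\sigma\ge\sigma_0(u)$, and $|a|\le M^2\sigma^p$.
Moving along the edges for time $s$, we do not reach $Z$, and we arrive at a pair $(w',\sigma+s)\in T$ with $\norm{w'-w}\le s$.
Since $|a+b|\le M^2(\sigma^p+s^p)\le M^2(\sigma+s)^p$, again $(u,t+b,w')\in E$.
This proves \eqref{cover}.

Now let $\rho\in(0,1)$, $\omega_1\in\Omega\cap B_1(\bar x)$, $\omega_2\in H$, and $\norm{x_1},\norm{x_2}\le(\alpha\rho)^p$.
Denote the $t$-coordinates of $x_1$ and $x_2$ by $t_1$ and $t_2$.
By \eqref{norm1}, we can apply \eqref{cover} to $\omega_1$ with $s=\rho/2$ and $b=t_1-t_2$.
Let $\omega'\in\Omega$ be the resulting point, and put $v:=\omega'-\omega_1-x_1$.
The $t$-coordinate of $v$ is $-t_2$.
Thus,
$$
\omega_1+x_1+v\in\Omega,\qquad\omega_2+x_2+v\in H,\qquad\norm v\le s+\norm{x_1}+\norm{x_2}\le\rho,
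$$
which is \eqref{UR}.

\emph{Estimate \eqref{hide}.}
Let $x=(u,t,w)$ and $D:=d(x,\Sigma)=d((u,t),A)$.
If $x$ is within $D$ of $\R^{l+1}\times Z$, then $d(w,Z)\le\eta\ell$.
By \eqref{vol}, this has probability at most $(3\eta)^d\le18(9\eta)^{d-1}$.

Suppose that $x$ is within $D$ of a point $(u',t'+a,w')$ of the second part of $E$, with label $\sigma$.
Then $u'\in B_D(u)$.
Since $(u',t')\in A$, the number $D':=\norm{(u,t)-(u',t'+a)}$ lies between $D-M^2\sigma^p$ and $D$.
By (b),
$$
\norm{w-w'}^2\le D^2-D'^2\le2DM^2\sigma^p\le\eta^2\sigma^2.
$$
If the corresponding edge has level $j$, then $\sigma\le2\ell_j$, so $w$ is within $2\eta\ell_j$ of it.
Mark an $\eta\ell_j$-net with at most $2/\eta$ points on every edge of level $j$.
There is one such edge in each cube of level $j$, and $w$ is within $3\eta\ell_j$ of a marked point.
By \eqref{vol}, this has probability at most $(2/\eta)(9\eta)^d=18(9\eta)^{d-1}$.
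Summing over the levels gives \eqref{hide}.
\qed
\medskip

For $q\le2/3$, we take for $A$ a family of curves that approach $H$ too slowly to reach it within the region of regularity.

\begin{proposition}\label{P3}
The lower estimate in case (iii) of Theorem~\ref{T1} holds.
\end{proposition}

\textbf{Proof.}
Take $l=1$ and $d=n-2$.
Let $g(u):=g_0e^{\Lambda u}$ for $|u|\le2$, and extend $g$ continuously to $\R$ by constants.
Here
$$
g_0:=3e^2\eps,\ \ \Lambda:=1\quad\mbox{if } q<2/3;\qquad
g_0:=\sqrt\eps,\ \ \Lambda:=\tfrac18\log(1/\eps)\quad\mbox{if } q=2/3.
$$
The range of $g$ is $[3\eps,3e^4\eps]$ in the first case and $[\eps^{3/4},\eps^{1/4}]$ in the second.
Put $G:=\max g$ and
$$
A:=\{(u,(2i+1)g(u))\mid u\in\R,\ i\in\Z\},\qquad
\sigma_0(u):=\frac12\left(\frac{\Lambda g(u)}{2M}\right)^{\frac1{p-1}},\qquad\ell:=G^q.
$$
For small $\eps$, we have $g\ge3\eps$, $\ell\le R$, $\Lambda\ge1$, $\Lambda G\le1/2$, and $2\Lambda\sigma_0\le1$.
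Moreover, $\sigma_*:=\min\sigma_0$ satisfies $\log(1/\sigma_*)\le C\log(1/\eps)$.

To check (a), let $(u,t)\in A$, $|u|\le1$, and $s\le2\sigma_0(u)$.
Then $s\le\Lambda s\le1$.
Over $[u-s,u+s]$, the curve through $(u,t)$ takes all values between $te^{-\Lambda s}$ and $te^{\Lambda s}$.
Since $|t|\ge g(u)$, these include all numbers $t+b$ with $|b|\le\Lambda g(u)s/2$.
It remains to note that $\Lambda g(u)s/2=M(2\sigma_0(u))^{p-1}s\ge Ms^p$.

To check (b), observe that $D\le g(u)\le G$, and hence $D\le2g(u')$ for all $u'\in B_D(u)$.
Let $\sigma_0(u')\le\sigma\le\ell$.
If $q\le1/2$, that is, $p\ge2$, then
$$
D\sigma^{p-2}\le G\ell^{p-2}=G^{2(1-q)}.
$$
If $1/2<q\le2/3$, then
$$
D\sigma^{p-2}\le2g(u')\sigma_0(u')^{p-2}=Cg(u')^{\frac{2-3q}{1-q}}\Lambda^{-\frac{2q-1}{1-q}}.
$$
For $q=2/3$, the last expression equals $C/\Lambda$.
In all cases, $D\sigma^{p-2}\le C\beta(\eps)^{-2}$.
We also have $D/\ell\le G^{1-q}\le C/\beta(\eps)$; here we use that $(2-3q)/(2-2q)\le1-q$ for $q\ge1/2$.
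Thus, (b) holds with $\eta=C/\beta(\eps)<1$.

By Proposition~\ref{P2}, Lemma~\ref{L1} applies with $\chi=C\log(1/\eps)(C/\beta(\eps))^{n-3}$.
Since $n\ge4$, the claimed estimate follows.
\qed
\medskip

For $q>2/3$, curves steep enough to satisfy (a) would reach $H$ too early.
We replace them by a path that keeps turning into new random directions.

\begin{proposition}\label{P4}
The estimate in Theorem~\ref{T2}~(ii) holds.
\end{proposition}

\textbf{Proof.}
\emph{Construction.}
Put $r:=12\eps$, $\ell:=R$, and $\eta:=1/18$.
Define the constant $\sigma_0=\sigma_*$ by $M^2r\sigma_0^{p-2}=\eta^2$, and set
$$
\theta:=M(2\sigma_0)^{p-1},\qquad\Delta:=5r\theta,\qquad J:=\lfloor\theta^{-2}\rfloor,\qquad k:=\lceil3\theta^{-4}\rceil,\qquad l:=kJ.
$$
Since $(p-1)/(2-p)=\kappa/2$, the number $\theta$ is a constant multiple of $\eps^{\kappa/2}$.
Hence, $l\le C\eps^{-3\kappa}$, where $3\kappa<6$.
For small $\eps$, we therefore have $\theta<1/96$ and $d:=n-l-1\ge1/\eps$.

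Split the coordinates of $\R^l$ into $J$ blocks of size $k$.
Let $v_1,\ldots,v_J$ be independent, with $v_j$ uniformly distributed among the $k$ coordinate vectors of block $j$.
Let $\Gamma:[0,J]\to\R^l$ be the polygonal path with vertices $\Gamma(j)=\Delta(v_1+\ldots+v_j)$, $j=0,\ldots,J$.
Then $\norm{\Gamma(\tau)}\le\Delta\sqrt J\le5r$ for all $\tau$.

Fix a maximal set $Y\subset\R^l$ whose points are at mutual distances at least $r/(8\theta)>12r$.
By maximality, $d(u,Y)\le r/(8\theta)$ for all $u$.
For $i=0,\ldots,J$, let $W_i\subset\R^l\times[0,\infty)$ consist of the pairs
$$
\left(u,\ \frac r8-\theta d(u,Y)\right)\quad(u\in\R^l)
\qquad\mbox{and}\qquad
\left(y+\Gamma(\tau),\ \frac r8+\theta\Delta\tau\right)\quad(y\in Y,\ 0\le\tau\le i).
$$
Define the closed sets
$$
A_i:=\{(u,t)\mid d(t,r/2+r\Z)\le\varphi\mbox{ for some }(u,\varphi)\in W_i\},\qquad A:=A_J.
$$
Thus, $A$ consists of equally spaced layers of variable half-thickness $\varphi$.
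The set $A_i$ depends only on $v_1,\ldots,v_i$.
Put $N:=\lfloor J/40\rfloor$.
If $i\le N$, then $\varphi\le r/8+5r\theta^2N\le r/4$ on $W_i$, and consequently
\begin{equation}\label{gap}
A_i\subset\{|t|\ge3\eps\}.
\end{equation}

\emph{Conditions (a) and (b).}
From any pair $(u,\varphi)\in W_J$, one can move $u$ with unit speed, staying in $W_J$, so that $\varphi$ grows at the rate $\theta$.
For a pair of the first kind, go straight to a nearest $y\in Y$ and then follow $y+\Gamma$; for a pair of the second kind, continue along its path.
After time $s\le2\sigma_0$, the value $\varphi$ has increased by $\theta s\ge Ms^p$, unless the end of the path has been reached earlier.
At that end, $\varphi=r/8+5r\theta^2J\ge r/2$, so every $t$ is admissible.
This proves (a).
Condition (b) follows from $D\le r/2$, $p<2$, and the choice of $\sigma_0$.

Let $E$ be given by Proposition~\ref{P2}, with $\xi$ independent of $v_1,\ldots,v_J$, and put $\Omega:=(A\times\R^d)\cup E$.
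Then $\{\Omega,H\}\in\Unif$.

\emph{One projection reveals one step.}
Fix $(u,t)$.
At most one $y\in Y$ satisfies $\norm{u-y}\le6r$.
Put $z:=u-y$ if there is such a point, and $z:=0$ otherwise.
We claim that, if $1\le i\le J$ and
\begin{equation}\label{good}
\langle z,v_j\rangle\le\Delta/4\quad\mbox{for all } j\ge i,
\end{equation}
then $(u,t)$ has the same nearest points in $A$ and in $A_i$.

Put $e_0:=d(t,r/2+r\Z)\le r/2$.
The squared distance from $(u,t)$ to the part of $A$ generated by a pair $(u',\varphi)$ equals
$$
\norm{u-u'}^2+(e_0-\varphi)_+^2.
$$
The paths attached to points of $Y$ outside $B_{6r}(u)$ are farther than $r$ from $u$, and so generate no nearest points.
On the remaining path, if there is one, consider a parameter $\tau\ge i$.
Write $\tau=i-1+\nu+f$ with an integer $\nu\ge1$ and $f\in[0,1)$.
By orthogonality and \eqref{good},
$$
\norm{z-\Gamma(\tau)}^2-\norm{z-\Gamma(i-1)}^2\ge\left(\frac\nu2+f^2-\frac f2\right)\Delta^2\ge\frac7{16}\nu\Delta^2.
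$$
The function $\varphi\mapsto(e_0-\varphi)_+^2$ is $r$-Lipschitz on $[0,\infty)$.
Between the parameters $i-1$ and $\tau$, it therefore decreases by at most $2\nu r\theta\Delta=\frac25\nu\Delta^2$.
Since $2/5<7/16$, the parameter $\tau$ gives a strictly larger distance than $i-1$.
The claim follows.

\emph{Conclusion.}
Take any algorithm, with a seed independent of $\xi,v_1,\ldots,v_J$.
Consider an auxiliary run of length $N$, in which query $i$ is answered by the projections onto $A_i\times\R^d$ and $H$.
In this run, query $i$ is independent of $v_i,\ldots,v_J$.
Its vector $z$ has at most $16\norm z^2/\Delta^2\le24\theta^{-2}$ coordinates exceeding $\Delta/4$.
The probability that \eqref{good} fails for query $i$ for some $i\le N$ is thus at most $24N/(k\theta^2)\le1/5$.

The auxiliary run is also independent of $\xi$.
Apply \eqref{hide} conditionally on the seed and on $v_1,\ldots,v_J$.
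The probability that some query $x$ satisfies $d(x,E)\le d(x,A\times\R^d)$ is at most $CN2^{-d}\log(1/\eps)\le1/5$.

With probability at least $3/5$, neither of these events occurs.
Then, for every $i\le N$, query $i$ has the same nearest points in $\Omega$ and in $A_i\times\R^d$.
By induction, the auxiliary run coincides with the true run on $\{\Omega,H\}$, and by \eqref{gap} it contains no $\eps$-solution.
Hence, on some member of $\Unif$, the algorithm succeeds within $N$ queries with probability at most $2/5$.
We conclude that $\N(\Unif,\eps)>N\ge c\eps^{-\kappa}$.
\qed
\medskip

Example~\ref{E1}, the estimates of Section~\ref{S3}, and Propositions~\ref{P3} and \ref{P4} together prove Theorems~\ref{T1} and~\ref{T2}.

\begin{remark}
Each set $\Omega$ constructed in this section is the graph of a set-valued mapping $F:\R^{n-1}\rightrightarrows\R$, $(u,w)\mapsto\{t\mid(u,t,w)\in\Omega\}$.
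The collection $\{\Omega,H\}$ is the pair associated with $F$ in \cite[Section~4]{KruTha14}, where its uniform $[q]$-regularity is shown to be equivalent to the metric $[q]$-regularity of $F$.
The lower estimates therefore concern already a single scalar inclusion $0\in F(u,w)$, with a metrically $[q]$-regular mapping accessed through projections onto its graph.
\end{remark}

\begin{thebibliography}{99}

\bibitem{Ald83}
D. Aldous, Minimization algorithms and random walk on the $d$-cube, Ann. Probab. 11 (1983) 403--413.

\bibitem{AttBolRedSou10}
H. Attouch, J. Bolte, P. Redont, A. Soubeyran, Proximal alternating minimization and projection methods for nonconvex problems: an approach based on the Kurdyka--{\L}ojasiewicz inequality, Math. Oper. Res. 35 (2010) 438--457.

\bibitem{BauBor93}
H.~H. Bauschke, J.~M. Borwein, On the convergence of von Neumann's alternating projection algorithm for two sets, Set-Valued Anal. 1 (1993) 185--212.

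\bibitem{BauBor96}
H.~H. Bauschke, J.~M. Borwein, On projection algorithms for solving convex feasibility problems, SIAM Rev. 38 (1996) 367--426.

\bibitem{BorLiTam17}
J.~M. Borwein, G. Li, M.~K. Tam, Convergence rate analysis for averaged fixed point iterations in common fixed point problems, SIAM J. Optim. 27 (2017) 1--33.

\bibitem{BorLiYao14}
J.~M. Borwein, G. Li, L. Yao, Analysis of the convergence rate for the cyclic projection algorithm applied to basic semialgebraic convex sets, SIAM J. Optim. 24 (2014) 498--527.

\bibitem{CarDucHinSid20}
Y. Carmon, J.~C. Duchi, O. Hinder, A. Sidford, Lower bounds for finding stationary points I, Math. Program. 184 (2020) 71--120.

\bibitem{CuoKru21}
N.~D. Cuong, A.~Y. Kruger, Transversality properties: primal sufficient conditions, Set-Valued Var. Anal. 29 (2021) 221--256.

\bibitem{DruIofLew15}
D. Drusvyatskiy, A.~D. Ioffe, A.~S. Lewis, Transversality and alternating projections for nonconvex sets, Found. Comput. Math. 15 (2015) 1637--1651.

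\bibitem{Kru05}
A.~Y. Kruger, Stationarity and regularity of set systems, Pac. J. Optim. 1 (2005) 101--126.

\bibitem{Kru06}
A.~Y. Kruger, About regularity of collections of sets, Set-Valued Anal. 14 (2006) 187--206.

\bibitem{KruTha14}
A.~Y. Kruger, N.~H. Thao, About $[q]$-regularity properties of collections of sets, J. Math. Anal. Appl. 416 (2014) 471--496; arXiv:1310.5763.

\bibitem{LeePha22}
J.~H. Lee, T.-S. Pham, Openness, H\"older metric regularity, and H\"older continuity properties of semialgebraic set-valued maps, SIAM J. Optim. 32 (2022) 56--74.

\bibitem{LewLukMal09}
A.~S. Lewis, D.~R. Luke, J. Malick, Local linear convergence for alternating and averaged nonconvex projections, Found. Comput. Math. 9 (2009) 485--513.

\bibitem{NemYud83}
A.~S. Nemirovski, D.~B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, New York, 1983.

\bibitem{NolRon16}
D. Noll, A. Rondepierre, On local convergence of the method of alternating projections, Found. Comput. Math. 16 (2016) 425--455.

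\bibitem{Vav93}
S.~A. Vavasis, Black-box complexity of local minimization, SIAM J. Optim. 3 (1993) 60--80.

\bibitem{WooSre16}
B. Woodworth, N. Srebro, Tight complexity bounds for optimizing composite objectives, in: Advances in Neural Information Processing Systems 29, 2016.

\bibitem{Exchange}
An exchange law and the cost of unknown angles for Douglas--Rachford projection oracles, preprint, arXiv:2612.48343.

\bibitem{Barrier}
The $\Omega(\varepsilon^{-2})$ complexity barrier for nonconvex constrained optimization despite higher-order smoothness, preprint, arXiv:2612.32206.

\end{thebibliography}

\end{document}
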